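# Optimal Bias Correction for Distributed Asynchronous Optimization with Bounded Client Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of asynchronous nonconvex optimization with heterogeneous clients and exact local gradients. The rate is tight up to absolute constants in the smoothness $L$, the Hessian dissimilarity $\delta$, the number of clients $n$, the concurrency $\tau_{\mathcal C}$, the maximum delay $\tau_{\max}$, the number of communications $T$, and the number $Q$ of jobs a client may hold. In the setting of Gao, Takezawa and Stich (2025), where queues are unrestricted, our method improves their $\mathcal O(1/\sqrt T)$ rate to $\mathcal O((\delta\sqrt n+L\tau_{\mathcal C}\log(2+\delta/L))/T)$ and needs no bound on the delays. The logarithm is necessary. With bounded queues the maximum delay cannot be removed, and we identify its coefficient. For example, when every client holds one job, the optimal rate is $\Theta((Ln+\min\{L,\delta\}\tau_{\max})/T)$.

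## 1 INTRODUCTION

Training data are often spread over clients that work at different speeds. Asynchronous methods let the server proceed while some replies are missing. When clients hold different data, the missing replies bias its gradient estimate. Classical analyses control this bias by assuming bounded gradient dissimilarity (Koloskova et al., 2022).

Gao et al. (2025) removed that assumption with AsyncBC, an asynchronous version of SARAH (Nguyen et al., 2017). For an initial gap $F_0$, their main theorem bounds the expected squared gradient norm by
$$
\mathcal O\left(\frac{(L+\delta)\sqrt{\tau_{\mathcal C}\tau_{\max}}\,F_0}{T}+\frac{\sqrt{L(L+\delta)\tau_{\max}}\,F_0}{\sqrt T}\right).\tag{1}
$$
They asked whether a $1/T$ rate is possible, and whether the average delay can replace $\tau_{\max}$. Jiang et al. (2026) have since obtained a $1/T$ rate for finite sums, in which the full smoothness constant multiplies the maximum delay.

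The answer to the second question depends on a resource that (1) does not display. AsyncBC sends jobs to clients that are already busy, so it relies on client queues. Many systems assign work only to idle clients. We determine the optimal rate in both cases, and for every queue length between them.

### 1.1 Contribution

- We propose QueueBC and prove a convergence rate for every queue length, under delays that may depend on the data and on the entire past (Theorem 1).
- We prove a matching lower bound for all randomized methods and all parameter values (Theorem 2).
- We settle the delay question. If $Q\ge\tau_{\mathcal C}$, the maximum delay can be replaced by the average delay times $\log(2+\min\{\delta/L,n\})$, and this factor is sharp. If $Q<\tau_{\mathcal C}$, the maximum delay remains, with coefficient $\min\{L,\delta b/n\}$, where $b=\lfloor(\tau_{\mathcal C}-1)/Q\rfloor$.

### 1.2 Related Work

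**Asynchronous Distributed Optimization.** The closest result is that of Jiang et al. (2026). They assume mean-square smoothness, which is weaker than our assumptions. Table 1 lists their variant that does not wait for full gradients. Their other variant treats such waiting as free.

Wang et al. (2024) and Maranjyan and Richtárik (2025) keep all clients busy using gradient tables. Without noise, their time bounds scale with a smoothness constant times the slowest computation time. Remark 2 improves this when $\delta\ll L$. Tyurin (2026) shows that similarity does not improve the noise term of stochastic methods. We consider exact gradients only.

Table 1: Rates under Assumptions 1–3, up to constants. The last three rows are consequences of Theorem 1.

| Algorithm | Queues | Rate divided by $F_0$ |
|---|---|---|
| AsyncBC-GD (see Remark 3) | unrestricted | $(L+\delta)\sqrt{\tau_{\mathcal C}\tau_{\max}}/T+\sqrt{L(L+\delta)\tau_{\max}/T}$ |
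| Jiang et al., full-gradient delay $D$ | unrestricted | $(L+\delta)(\sqrt n+\sqrt D+\tau_{\max})/T$ |
| QueueBC | unrestricted | $(\delta\sqrt n+L\min\{\tau_{\max},\tau_{\mathcal C}\log(2+\delta/L)\})/T$ |
| QueueBC | $Q=1$ | $(\delta\sqrt n+(L+\delta)\tau_{\mathcal C}+\delta\tau_{\mathcal C}\tau_{\max}/n)/T$ |
| QueueBC | $Q=1,\ \tau_{\mathcal C}=n$ | $(Ln+\min\{L,\delta\}\tau_{\max})/T$ |

**Bias Correction.** We use the gradient differences of SARAH and normalized steps as in SPIDER (Fang et al., 2018). Advancing stale table entries with another client's gradient difference is an idea of Oko et al. (2022), who exploit Hessian similarity without delays. Our sampling rule is a geometric form of reservoir sampling (Vitter, 1985). Our growing step lengths are similar in spirit to those of Ivgi et al. (2023).

**Task Allocation and Lower Bounds.** Balancing duplicate jobs, and the logarithmic overhead this causes, are familiar from the Write-All problem (Kanellakis and Shvartsman, 1992; Alistarh et al., 2012). Our hard functions follow the chain technique of Carmon et al. (2020). Peng et al. (2026) proved the sequential $\sqrt n$ lower bound under individual smoothness by spreading each link of a chain over all components. Our bound for the sampling term uses the same principle. The new lower bounds concern the three delay terms.

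## 2 PROBLEM FORMULATION

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where client $i$ holds the differentiable function $f_i$ and $f(x_0)-\inf f\le F_0$.

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz, with $L>0$.*

**Assumption 2.** *For every $i$, the map $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.*

These are the assumptions of Gao et al. (2025). As in their work, the server is given $m_0=\nabla f(x_0)$.

**Definition 1** (Protocol). *A job $(i,x,y)$ asks client $i$ for $\nabla f_i(x)-\nabla f_i(y)$. It is outstanding until its reply is delivered. The server sends jobs one at a time. Whenever $\tau_{\mathcal C}$ jobs are outstanding, a scheduler delivers one reply before the next job is sent. The server outputs a point $\hat x$ after at most $T\ge1$ deliveries.*

The scheduler may know the functions and the past, but not the server's future random choices. We measure $\mathbb E\|\nabla f(\hat x)\|^2$. Bound (1) is of this form, with a uniformly random iterate as output.

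**Assumption 3.** *Every reply is among the first $\tau_{\max}$ deliveries after its job is sent, where $\tau_{\mathcal C}\le\tau_{\max}\le\infty$. The value $\infty$ imposes no condition.*

**Definition 2** (Queue length). *Let $Q$ be an integer with $nQ\ge\tau_{\mathcal C}$. A client with $Q$ outstanding jobs is full and cannot be sent another. Whenever the server is about to send a job, the number of full clients is at most*
$$b:=\lfloor(\tau_{\mathcal C}-1)/Q\rfloor\le n-1.$$

AsyncBC uses $Q\ge\tau_{\mathcal C}$, so $b=0$. Assigning work only to idle clients means $Q=1$. Throughout, we write
$$\kappa=\delta/L,\qquad\bar\kappa=\min\{\kappa,n\},\qquad N=\min\{n,T\},\qquad\tau=\min\{\tau_{\max},T\},$$
and
$$
\tau_\star=\min\Big\{\tau,\ \tau_{\mathcal C}\log_2(2+\bar\kappa)+\kappa b+\frac{\kappa b\tau}{n}\Big\},\qquad
\Gamma=\min\{N,\kappa\sqrt N\}+\tau_\star.\tag{2}
$$
We will show that the minimax error is $\Theta(LF_0\Gamma/T)$.

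## 3 BIAS CORRECTION WITH BOUNDED QUEUES

A full client cannot be reached, so its share of the estimation error must stay small without its help. QueueBC therefore lets each client owe at most two replies. It runs in rounds, with parameters
$$
W=\lceil8\Gamma\rceil,\quad S=\Big\lfloor\frac T{4W}\Big\rfloor,\quad k=\min\{W,n\},\quad p=\frac kn,\quad M=\Big\lceil\frac nk\Big\rceil,\quad\eta=\frac1{128L}.
$$

In round $t$, the server first obtains a *probe* $c_t=\nabla f_j(x_t)-\nabla f_j(x_{t-1})$ from whichever client $j$ answers first. It remains to estimate the residuals
$$r_t^i=\nabla f_i(x_t)-\nabla f_i(x_{t-1})-c_t,\qquad\|r_t^i\|\le2\delta\|x_t-x_{t-1}\|.\tag{3}$$

Each client has at most one current *anchor task* and one current *sample task*. A task is a job that may be sent in several copies. A current task is *pending* until one copy is answered.

- An anchor task from round $a$ is $(i,x_a,x_0)$. Its reply determines $\sum_{s\le a}r_s^i$. Let $a_i$ be the latest round whose anchor client $i$ has answered, initially $0$. Replies to replaced anchors count here too. A pending anchor from round $a$ has *weight* $(a-a_i)/M$.
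- A sample task from round $\sigma$ is $(i,x_\sigma,x_{\sigma-1})$. It has weight $1$ while pending. If it is current at the end of round $t$, put $z_t^i=r_\sigma^i/(p(1-p)^{t-\sigma})$. If client $i$ has no sample task, put $z_t^i=0$.

The server's estimate is
$$
m_t=m_0+\sum_{s\le t}c_s+\frac1n\sum_{i=1}^n\Big(\sum_{s\le a_i}r_s^i+\mathbf 1\{i\text{'s sample task is answered}\}\,z_t^i\Big).\tag{4}
$$

---

**Algorithm 1** QueueBC

*Priority rule.* Before each probe job or spare job, and for as long as some non-full client has a current task that has never been sent, send that task. A client's anchor goes before its sample.

If $S=0$, return $x_0$. Otherwise set $h_0=0$, and for $t=1,\dots,S$:

1. Set $h_t=h_{t-1}+\eta\|m_{t-1}\|/S$ and $x_t=x_{t-1}-h_tm_{t-1}/\|m_{t-1}\|$, with $0/0=0$.
2. Send probe jobs $(i,x_t,x_{t-1})$ to arbitrary non-full clients until one is answered. This gives $c_t$.
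3. If $M$ divides $t$, drop all current tasks and give every client an anchor task from round $t$. Otherwise draw a uniform $k$-subset $I_t\subseteq[n]$, and replace the sample task of each $i\in I_t$ by one from round $t$.
4. Record the weights of the pending tasks, and send $W$ *spare jobs*. Each copies a pending task of a non-full client, chosen to minimize (outstanding copies)/(recorded weight). If there is no such task, send $(i,x_0,x_0)$ to any non-full client.
5. Form $m_t$ by (4).

Return $x_t$, with $t$ uniform among the indices $0\le t<S$ that satisfy $\|m_t\|\le2h_S/\eta$.

---

**Remark 1** (Communication and memory). As in AsyncBC, a job carries two points and a reply carries one vector. Probes, duplicates and empty jobs all count towards $T$. Unlike AsyncBC, the server keeps a table for the clients and updates the model once per round. It does not need to know $F_0$.

### 3.1 Convergence Analysis of QueueBC

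The proofs are in Appendix A. Following Gao et al. (2025), we introduce a virtual estimate. Let $\widetilde m_t$ be the value (4) would take if all current tasks were answered.

**Lemma 1.** *Under Assumptions 1–3, for $0\le t\le S$,*
$$\|m_t-\widetilde m_t\|\le30Lh_t,\qquad\mathbb E\|\widetilde m_t-\nabla f(x_t)\|^2\le L^2\,\mathbb Eh_t^2.$$

The first bound holds on every run. Step lengths never decrease, so an old missing residual obeys the same bound as a recent one. Only the total pending weight matters, and the spare jobs keep it small.

**Theorem 1.** *Under Assumptions 1–3, for every queue length and every scheduler, Algorithm 1 uses at most $T$ deliveries and satisfies*
$$
\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\Big(\frac{LF_0\Gamma}T\Big)
=\mathcal O\left(\frac{F_0}T\Big[\min\{LN,\delta\sqrt N\}+\min\Big\{L\tau,\ L\tau_{\mathcal C}\log_2(2+\bar\kappa)+\delta b+\frac{\delta b\tau}n\Big\}\Big]\right).
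$$

With $b=0$ we may take $\tau_{\max}=\infty$ and obtain
$$\mathcal O\left(\frac{(\delta\sqrt{\min\{n,T\}}+L\tau_{\mathcal C}\log(2+\delta/L))F_0}{T}\right).$$
Compared with (1), the rate is $1/T$ and the delay assumption is gone. Compared with Jiang et al. (2026), the term $(L+\delta)\tau_{\max}$ is replaced by one that is independent of $\tau_{\max}$ and logarithmic in $\delta$.

**Remark 2** (Elapsed time). Let $Q=1$ and $\tau_{\mathcal C}=n$, and let client $i$ take $\theta_i$ seconds per job. Write $\theta_{\max}$ for the maximum of these times and $\bar\theta$ for their harmonic mean. Delays are then at most $2n\theta_{\max}/\bar\theta$, and $T$ deliveries take at most $(T+n)\bar\theta/n$ seconds. Including the initial gradient, error $\varepsilon$ is reached in time
$$\mathcal O\big(\theta_{\max}+(L\bar\theta+\min\{L,\delta\}\theta_{\max})F_0/\varepsilon\big).$$
For long queues, Theorem 1 is a statement about communications only, since duplicates do not make a slow client faster.

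## 4 LOWER BOUND AND DELAY DEPENDENCE

No term of Theorem 1 can be improved. The proof is in Appendix B.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix any $L,\delta,F_0,n,Q,\tau_{\mathcal C},\tau_{\max},T$ as in Section 2. In sufficiently high dimension, for every randomized server there are functions and a scheduler satisfying Assumptions 1–3, with initial gap at most $F_0$, such that*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\,LF_0\Gamma/T.$$
*This holds even if replies contain the values and gradients of $f_i$ at both points, and each client answers its jobs in the order sent.*

*Suppose moreover that $Q\ge\tau_{\mathcal C}$, $1\le\kappa\le n$, and every job after the first $\tau_{\mathcal C}$ goes to an independent uniform client. Then the lower bound $c\min\{L\tau,\delta\tau_{\mathcal C}\}F_0/T$ also holds.*

The last statement shows that the uniform sampling of AsyncBC cannot give a delay term logarithmic in $\delta$, whatever estimator is used.

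Each delivery adds one unit of delay to $\tau_{\mathcal C}$ jobs. For $T\ge\tau_{\mathcal C}$, the average delay, counting unfinished jobs, therefore lies in $[\tau_{\mathcal C}/2,\tau_{\mathcal C}]$ (cf. Koloskova et al., 2022). This gives the dichotomy in Section 1.1. In particular, when $\tau_{\max}=\infty$, the minimax error for large $T$ is of order $\min\{L,\delta b/n\}F_0$ if $\delta b>0$, and tends to zero otherwise.

**Remark 3.** The proof of (1) requires $\eta\le1/(10\delta\sqrt T)$. This contributes a term $\delta F_0/\sqrt T$, which (1) absorbs when $\delta=\mathcal O(L\tau_{\max})$. It cannot be dropped in general: take $\tau_{\mathcal C}=\tau_{\max}=1$, $n=T$ and $\delta=L\sqrt T$ in Theorem 2. With that term restored, Theorem 1 is never worse than (1), for any $Q$, because $L\Gamma/T\le(\delta+L\sqrt{\tau_{\max}})/\sqrt T$.

## 5 CONCLUSION AND OUTLOOKS

The minimax error of asynchronous optimization under Hessian dissimilarity is $\Theta(LF_0\Gamma/T)$. This answers both questions of Gao et al. (2025) for exact gradients and shows how the answer depends on the queue length. We have not treated stochastic local gradients, convex objectives, or dissimilarity that is bounded only on average. Whether the same rate is attainable without a server-side table also remains open.

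## A ANALYSIS OF QueueBC

Assume $S\ge1$ until the proof of Theorem 1. Then $8\tau_\star\le W\le T/4$. Since $\tau_\star\ge\min\{\tau_{\mathcal C},T\}$, it follows that $W\ge\tau_{\mathcal C}$.

We first count jobs and bound how long a task can wait.

**Lemma 2.** *(a) The algorithm sends at most $T$ jobs.*

*(b) Once $4\tau_{\max}$ spare jobs have been sent after the creation of an anchor task, its client has answered that anchor or a later one.*

*(c) If $W\ge4\tau_{\max}$, no task is pending at the end of any round.*

*Proof.* (a) A round sends at most $\tau_{\mathcal C}$ probes, because they all stay outstanding until one is answered. The priority rule sends each task at most once, and there are at most $Sk+nS/M\le2Sk$ tasks. The total is at most $S(\tau_{\mathcal C}+2k+W)\le4SW\le T$.

(b) Only the first $\tau_{\mathcal C}-1$ sends of the run trigger no delivery. So any $2\tau_{\max}-1$ sends trigger at least $\tau_{\max}$ deliveries.

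By the priority rule, the client receives no other job until this anchor or a later one is sent. If that has not happened after $2\tau_{\max}-1$ spare jobs, Assumption 3 shows that its queue is empty. The anchor is then sent before the next spare job. Another $2\tau_{\max}$ spare jobs force its delivery.

(c) By induction, a round starts with no pending task. It creates at most one task per client. The argument for (b) applies to that task, whether it is an anchor or a sample. ∎

Let $V_t$ be the total weight of the pending tasks at the end of round $t$. It is an integer, and $V_0=0$.

**Lemma 3.** *On every run, $\kappa V_t\le5k$.*

*Proof.* If $\tau_\star=\tau$, then $\tau<T$, so $\tau=\tau_{\max}$ and Lemma 2(c) gives $V_t=0$.

Otherwise $\tau_\star$ equals the second expression in its definition, and that expression is smaller than $\tau$. Hence
$$\kappa b<n,\qquad\kappa b\le k,\qquad W\ge8\kappa b\tau/n,\qquad W\ge8\tau_{\mathcal C}\log_2(2+\bar\kappa).$$

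*Weight of full clients.* Suppose an anchor has recorded weight $\omega$. At least $(\omega-1)MW$ spare jobs have been sent since the creation of the anchor from round $a_i+M$. Lemma 2(a,b) gives $(\omega-1)MW\le4\tau$. The full clients therefore carry recorded weight at most
$$B:=b\Big(2+\frac{4\tau}{MW}\Big).$$
Since $Mk\ge n$,
$$\frac{\kappa B}k\le\frac{2\kappa b}k+\frac{4\kappa b\tau}{nW}\le\frac52.\tag{5}$$

*Weight at the first spare job.* During Step 4 of round $t$, let $U$ be the total recorded weight of the tasks still pending. It never increases.

When the first spare job is sent, every pending task has either been sent or belongs to a full client. So at most $\min\{n,\tau_{\mathcal C}\}\le k$ clients have pending tasks. Each client's weight has grown by at most one since the previous round. Thus $U\le V_{t-1}+k$ at that moment.

*Halving.* Suppose $U\le v$ just before a spare job, with $v>0$. We claim that $U\le\max\{v/2,2B\}$ after $4\tau_{\mathcal C}$ spare jobs.

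If not, then at each of these jobs the pending tasks of non-full clients have weight at least $U-B>v/4$. Together they have fewer than $\tau_{\mathcal C}$ outstanding copies. The chosen task, of weight $\omega$, therefore has fewer than $4\tau_{\mathcal C}\omega/v$ outstanding copies.

This task was already sent once by the priority rule, and all its copies are still outstanding. So it receives fewer than $4\tau_{\mathcal C}\omega/v$ of these spare jobs. Summing over the tasks gives fewer than $4\tau_{\mathcal C}$ spare jobs, a contradiction.

*Recursion.* We can apply the claim $\lfloor W/(4\tau_{\mathcal C})\rfloor\ge\log_2(2+\bar\kappa)$ times. Actual weights never exceed recorded weights, so
$$V_t\le\max\Big\{2B,\ \frac{V_{t-1}+k}{2+\bar\kappa}\Big\}.$$
If $\kappa\le n$, induction and (5) give $\kappa V_t\le\max\{5k,\,5k/2+k\}=5k$. If $\kappa>n$, then $b=B=0$. In that case $V_{t-1}=0$ implies $V_t\le k/(n+2)<1$, and so $V_t=0$. ∎

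We can now bound both estimation errors.

*Proof of Lemma 1.* Let $a=M\lfloor t/M\rfloor$. If $a<\sigma\le t$, then $p<1$ and $t-\sigma\le M-2\le1/p-1$. Hence
$$(1-p)^{t-\sigma}\ge1/e.\tag{6}$$

By (3) and (6), a pending sample contributes at most $2e\delta h_t/k$ to $\|m_t-\widetilde m_t\|$. A pending anchor of weight $\omega$ contributes at most $2\delta h_tM\omega/n\le4\delta h_t\omega/k$. Lemma 3 gives
$$\|m_t-\widetilde m_t\|\le6\delta h_tV_t/k\le30Lh_t.$$

For the second bound, telescoping (3) yields
$$\widetilde m_t-\nabla f(x_t)=\frac1n\sum_i\Big(z_t^i-\sum_{a<s\le t}r_s^i\Big).\tag{7}$$
This vanishes if $k=n$, because then $M=1$. Otherwise $k=W<N$, and the definition of $W$ gives $W\ge8\kappa\sqrt N$. We have $z_a^i=0$, and for $a<s\le t$,
$$
z_s^i-z_{s-1}^i-r_s^i=(\mathbf 1\{i\in I_s\}-p)\,y_s^i,\qquad y_s^i:=\frac{r_s^i}p-\frac{z_{s-1}^i}{1-p}.
$$
The vectors $y_s^i$ are determined before $I_s$ is drawn, so (7) is a sum of martingale differences. By (3) and (6), $\|y_s^i\|\le2(1+e)\delta h_s/p$.

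Let $\bar y_s$ be the mean of the $y_s^i$. The variance formula for a uniform $k$-subset gives
$$
\mathbb E_{I_s}\Big\|\frac1n\sum_i(\mathbf 1\{i\in I_s\}-p)y_s^i\Big\|^2
=\frac p{n^2}\,\frac{n-k}{n-1}\sum_i\|y_s^i-\bar y_s\|^2\le\frac{56\,\delta^2h_s^2}W.
$$
There are at most $\min\{M-1,S\}\le N/W$ differences. The second moment of (7) is therefore at most $56\delta^2N\,\mathbb Eh_t^2/W^2\le L^2\,\mathbb Eh_t^2$. ∎

*Proof of Theorem 1.* Since $\Gamma\ge1$, we have $W\le9\Gamma$. If $S=0$, then $T<36\Gamma$, and the bound $\|\nabla f(x_0)\|^2\le2LF_0$ suffices.

Let $S\ge1$. Lemma 2(a) bounds the number of deliveries. By (4) and induction on $t$, each $h_t$ has a deterministic upper bound. Put $\bar h^2=\mathbb Eh_S^2$ and $\xi_t=m_t-\nabla f(x_t)$. Lemma 1 and Minkowski's inequality give $\mathbb E\|\xi_t\|^2\le(31L\bar h)^2$.

By Assumption 1,
$$f(x_t)\le f(x_{t-1})-h_t\|m_{t-1}\|+h_t\|\xi_{t-1}\|+\tfrac L2h_t^2,$$
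which also holds when $m_{t-1}=0$. The definition of $h_t$ gives
$$\sum_{t=1}^Sh_t\|m_{t-1}\|=\frac S\eta\sum_{t=1}^Sh_t(h_t-h_{t-1})\ge\frac{Sh_S^2}{2\eta}=64LSh_S^2.$$
We sum the descent inequalities, take expectations and apply Cauchy–Schwarz. This yields $64LS\bar h^2\le F_0+32LS\bar h^2$, so $\bar h^2\le F_0/(32LS)$.

The mean of $\|m_0\|,\dots,\|m_{S-1}\|$ is $h_S/\eta$, so at least $S/2$ indices are eligible for output. Therefore
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{8\bar h^2}{\eta^2}+\frac4S\sum_{t<S}\mathbb E\|\xi_t\|^2=\mathcal O(L^2\bar h^2)=\mathcal O(LF_0/S).
$$
Finally, $S\ge T/(8W)\ge T/(72\Gamma)$. ∎

## B ANALYSIS OF THE LOWER BOUND

### B.1 The Functions

Write $x=(x^1,\dots,x^K)$, where each block consists of $q$ sub-blocks of dimension $d_0$. The starting point is $0$. Let $w_{jg}$ be independent uniform unit vectors, each supported on sub-block $g$ of block $j$.

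For each $j$, take disjoint nonempty sets of clients $A_{j1},\dots,A_{jq}$, chosen independently of these vectors. Define
$$
u_j=\frac1{\sqrt q}\sum_gw_{jg},\qquad
v_{ij}=\frac1{\sqrt q}\sum_g\frac{n\,\mathbf 1\{i\in A_{jg}\}}{|A_{jg}|}\,w_{jg}.
$$
Then $\|u_j\|=1$ and $\frac1n\sum_iv_{ij}=u_j$. Let $R$ be a deterministic bound on all $\|v_{ij}-u_j\|$.

Let $\psi(s)$ equal $0$ for $s\le1/4$, equal $1$ for $s\ge1/2$, and equal $6z^5-15z^4+10z^3$ with $z=4s-1$ in between. Then $\psi$ is $C^2$ and $0\le\psi'\le8$. Put
$$\rho(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad\phi_0=1,\qquad\phi_j(x)=\langle u_j,\rho(x^j)\rangle,$$
and define
$$f_i(x)=\frac{\|x\|^2}{50}-\sum_{j=1}^K\psi(\phi_{j-1}(x))\big(1+\langle v_{ij},\rho(x^j)\rangle\big).\tag{8}$$

**Lemma 4.** *For an absolute constant $\ell$, the function $f$ is $\ell$-smooth and each $f_i-f$ is $\ell R$-smooth. Moreover, $f(0)-\inf f\le2K$, and $\|\nabla f(x)\|\ge1/25$ whenever $\phi_K(x)<1/2$.*

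*Proof.* Write $s=\sqrt{1+\|y\|^2}$. The map $y\mapsto\langle v,\rho(y)\rangle$ has gradient and Hessian
$$\frac{v-\langle v,\rho\rangle\rho}s,\qquad\frac{3\langle v,\rho\rangle\rho\rho^\top-v\rho^\top-\rho v^\top-\langle v,\rho\rangle I}{s^2}.$$
Its value, gradient and Hessian all have norm at most $6\|v\|$. By the product rule, each summand of $f$ has Hessian norm $\mathcal O(1)$, and each summand of $f_i-f$ has Hessian norm $\mathcal O(R)$. Summands of equal parity act on disjoint blocks, which proves the smoothness claims. The gap bound follows from $f(0)\le0$ and $f\ge-2K$.

Now let $j$ be the first index with $\phi:=\phi_j(x)<1/2$, and let $y=x^j$. Block $j$ of $\nabla f(x)$ is
$$G=\frac y{25}-\gamma\,\frac{u_j-\phi\rho(y)}s.$$
Here $\gamma=1+\psi'(\phi)(1+\phi_{j+1})\in[1,17]$ if $j<K$, and $\gamma=1$ if $j=K$. Since $\langle u_j,y\rangle=s\phi$,
$$\langle G,u_j\rangle=\frac{s\phi}{25}-\frac{\gamma(1-\phi^2)}s,\qquad\langle G,y\rangle=\frac{\|y\|^2}{25}-\frac{\gamma\phi}{s^2}.$$

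- If $s\le5$ and $\phi\ge0$, then $\langle G,u_j\rangle\le1/10-3/20=-1/20$.
- If $s\le5$ and $\phi<0$, then $\langle G,u_j\rangle\le-(|\phi|+1-\phi^2)/25\le-1/25$.
- If $s>5$, then $\|y\|^2>24$ and $\langle G,y\rangle\ge(\|y\|^2-8.5)/25\ge\|y\|/25$.

In each case $\|G\|\ge1/25$. ∎

### B.2 The Scheduler

Fix an integer $H$ with $1\le H\le T$. Set $\mu=\lfloor T/H\rfloor+1$ and $K=2+32\mu\le68T/H$.

The run passes through stages $j=2,\dots,K$. A job sent during stage $j$ has *label* $j$. During stage $j$, all directions $w_{lg}$ with $l<j$ are *exposed*. The direction $w_{jg}$ becomes exposed when a label-$j$ job of a client in $A_{jg}$ is delivered. The stage ends after $H$ deliveries, or earlier if more than $q/64$ directions of block $j$ become exposed. We call it *complete* if it has $H$ deliveries.

Each stage has an ordered, possibly empty list of disjoint groups of clients, all initially *closed*. The lists and the sets $A_{jg}$ are chosen independently across stages and independently of the directions. A job is *held* if it has the current label and its client belongs to a closed group.

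The scheduler delivers the oldest job that is not held. If all jobs are held, it first opens groups in order until some job is not held. After stage $K$, it always delivers the oldest job.

This rule preserves each client's order. A stage leaves $\tau_{\mathcal C}-1$ jobs outstanding, and these are delivered next. Hence delays are at most $H+\tau_{\mathcal C}-1$. If the scheduler always delivers the oldest job, delays are at most $\tau_{\mathcal C}$.

For the analysis we use an *ideal run*. It has the same scheduler, but a label-$j$ job is answered using only the quadratic term and the first $j$ summands of (8). After the server's output, we continue this run with empty jobs to uniformly random non-full clients.

**Lemma 5.** *Suppose that in the ideal run each stage $j\ge3$ is complete with probability at least $1/8$, conditionally on the earlier stages. Then a rescaled instance satisfies Assumptions 1 and 2, has gap at most $F_0$, and gives*
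$$\mathbb E\|\nabla f(\hat x)\|^2=\Omega\big(\min\{L,\delta/R\}\,F_0H/T\big).$$
*Here $\delta/R=\infty$ if $R=0$.*

*Proof.* The number of complete stages among $3,\dots,K$ stochastically dominates $\mathrm{Bin}(32\mu,1/8)$. By Chebyshev's inequality, it is below $\mu$ with probability at most $4/9$. Since $\mu H>T$, the ideal output is chosen before stage $K$ ends with probability at least $5/9$.

Condition on the server's random choices and on all sets and lists. The initial gradient involves only $u_1$, and every delivered ideal reply involves only exposed directions. Which direction is exposed next is determined by those already exposed. So at any moment, the unexposed directions are conditionally independent and uniform.

For a point $x$ chosen at that moment and an unexposed $w_{lg}$, Markov's inequality gives
$$\Pr\Big(|\langle w_{lg},\rho(x^l)\rangle|>\frac1{8\sqrt q}\Big)\le\frac{64q}{d_0}.$$
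The server chooses at most $2(T+\tau_{\mathcal C})+1$ points, including its output, and there are $Kq$ directions. For large $d_0$, none of these events occurs with probability at least $17/18$.

In that case, every point chosen in stage $j$ satisfies
$$\phi_l(x)\le\frac1{\sqrt q}\Big(\sqrt{q/64}+\frac q{8\sqrt q}\Big)=\frac14\qquad\text{for all }l\ge j.$$
The omitted summands of (8) and their gradients vanish at these points. By induction, the real and ideal runs agree up to the output. So with probability at least $1/2$ we have $\phi_K(\hat x)\le1/4$, and Lemma 4 gives $\|\nabla f(\hat x)\|\ge1/25$.

Now use the functions $\alpha\beta^2f_i(x/\beta)$, with $\alpha=\min\{L,\delta/R\}/\ell$ and $\beta^2=F_0/(2K\alpha)$. (If $\alpha=0$ or $F_0=0$, there is nothing to prove.) By Lemma 4 they satisfy the assumptions and the gap bound. The expected squared gradient norm is at least $\alpha F_0/(2500K)$. By averaging, some fixed choice of directions, sets and lists achieves this bound. ∎

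### B.3 Proof of Theorem 2

We apply Lemma 5 once for each term of $\Gamma$.

**The sampling term.** Take $q=N$, and let $A_{j1},\dots,A_{jN}$ partition $[n]$ as evenly as possible. Each set has at least $n/(2N)$ clients, so we may take $R=3\sqrt N$. Use empty lists and $H=\lceil N/64\rceil$.

The scheduler always delivers the oldest job. A delivery within a stage exposes at most one direction, so every stage is complete. Lemma 5 gives
$$\Omega\big(LF_0\min\{N,\kappa\sqrt N\}/T\big).\tag{9}$$

In the remaining cases $q=1$, and we write $A_j=A_{j1}$. Then $\|v_{ij}-u_j\|\le n/|A_j|$, and we may take $R=0$ if $A_j=[n]$. An incomplete stage ends with the delivery of a label-$j$ job from $A_j$. Before that, all delivered label-$j$ jobs have $v_{ij}=0$.

Assume for now that $\tau_{\max}\ge2\tau_{\mathcal C}$. We will always choose $H\le\lceil\tau/2\rceil$, so Assumption 3 holds.

**The logarithmic term.** Partition $[n]$ as evenly as possible into $P=\max\{1,\lceil\bar\kappa\rceil\}$ groups. In each stage, list them in uniformly random order, and let $A_j$ be the last group. If $P=1$, take $R=0$. Otherwise take $R=2P\le4\kappa$. In both cases $\min\{L,\delta/R\}\ge L/4$. Put
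$$\lambda=\tau_{\mathcal C}\sum_{l=1}^P\frac1l,\qquad H=\lceil\min\{\tau,\lambda\}/2\rceil.$$

Fix a stage $j\ge3$. Let $X_l$ be the number of jobs released by the opening made when $l$ groups are closed. If that opening does not occur, set $X_l=\tau_{\mathcal C}/l$.

Until that opening, the ideal run depends on the order only through the groups already opened. The next group is therefore uniform among the $l$ closed groups, which together hold all $\tau_{\mathcal C}$ outstanding jobs. So $X_l$ has conditional mean $\tau_{\mathcal C}/l$ and conditional variance at most $\tau_{\mathcal C}^2/l$.

The sum $Z=\sum_lX_l$ thus has mean $\lambda$ and variance at most $\tau_{\mathcal C}\lambda\le\lambda^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge\lambda/2)\ge1/8$.

If the stage is incomplete, every group is opened. Before the last opening, the scheduler has delivered the $\tau_{\mathcal C}-1$ jobs inherited from earlier stages and all jobs counted by $X_2,\dots,X_P$. One more delivery follows. Since $X_1=\tau_{\mathcal C}$, the stage has at least $Z$ deliveries, and so $Z\le H-1<\lambda/2$.

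Hence the stage is complete with probability at least $1/8$, and Lemma 5 gives
$$\Omega\big(LF_0\min\{\tau,\tau_{\mathcal C}\log_2(2+\bar\kappa)\}/T\big).\tag{10}$$

**The maximum-delay term.** Suppose $b\ge1$. Let $A_j$ be a fixed set of $b$ clients, and let it be the only listed group. Take $R=n/b$ and $H=\lceil\tau/2\rceil$.

This group holds at most $bQ<\tau_{\mathcal C}$ jobs, so it is never opened. Every stage is complete, and Lemma 5 gives
$$\Omega\big(LF_0\min\{\tau,\kappa b\tau/n\}/T\big).\tag{11}$$

**The term $\kappa b$.** Suppose $b\ge1$ and $1\le\kappa\le n$. Let $A_j$ be a uniformly random set of $\lceil n/\kappa\rceil\le2n/\kappa$ clients, and let it be the only listed group. Take $R=\kappa$ and $H=\lceil\min\{\tau,\kappa b\}/4\rceil$.

The group is opened only when it holds $\tau_{\mathcal C}$ label-$j$ jobs. These involve at least $\lceil\tau_{\mathcal C}/Q\rceil=b+1$ distinct members. An incomplete stage $j\ge3$ contains at most $H-1$ sends. So it finds $b+1$ members among the first $H-1$ distinct clients it contacts.

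During the stage, the ideal run depends on $A_j$ only through the membership of the clients already contacted. The memberships of successive new clients are therefore draws without replacement. The first $H-1$ draws contain at most $2(H-1)/\kappa\le b/2$ members in expectation.

By Markov's inequality, the stage is complete with probability at least $1/2$. Lemma 5 gives
$$\Omega\big(LF_0\min\{\tau,\kappa b\}/T\big).\tag{12}$$
If $\kappa<1$, then (12) follows from (10), because $b<\tau_{\mathcal C}$. If $\kappa>n$, it follows from (11). If $b=0$, both (11) and (12) are trivial.

**Combining the cases.** The four minima in (9)–(12) sum to at least $\Gamma$. The largest of the four bounds proves the first claim when $\tau_{\max}\ge2\tau_{\mathcal C}$.

If $\tau_{\max}<2\tau_{\mathcal C}$, use the logarithmic construction with $P=1$. Its scheduler always delivers the oldest job, so Assumption 3 holds. Here $R=0$ and $H\ge\tau/4$, which gives $\Omega(LF_0\tau/T)$. Together with (9), this proves both claims in this case.

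**Uniform sampling.** It remains to prove the second claim when $\tau_{\max}\ge2\tau_{\mathcal C}$. Use the construction for (12) with $H=\lceil\min\{\tau,\kappa\tau_{\mathcal C}\}/4\rceil$.

An incomplete stage $j\ge3$ sends at least $\tau_{\mathcal C}$ of its first $H-1$ jobs to $A_j$. Under uniform sampling, the expected number of such jobs is at most $2(H-1)/\kappa\le\tau_{\mathcal C}/2$. Markov's inequality and Lemma 5 give $\Omega(LF_0\min\{\tau,\kappa\tau_{\mathcal C}\}/T)$. ∎
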